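# How Risky Is the Risky Maneuver? Optimal Evasion from a Sensing-Limited Pursuer under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow Evader that maximizes its final distance from a Pursuer on a straight course must sometimes ride along the Pursuer's capture circle. This paper determines the risk of that maneuver when the relative position is perturbed by Brownian noise of size $\sigma\to0$ and the Evader, observing the state, maximizes the expectation of a fixed smooth increasing function of the final distance. Suppose the Evader starts outside the closed no-escape zone and its noise-free trajectory rides an arc of positive length. Then every optimal strategy ends in capture with probability $(K+o(1))\sigma^2$. We give $K>0$ and the limiting distribution of the capture point explicitly. We also show that the closest approach to the circle is asymptotic, in probability, to an explicit multiple of $\sigma^2\ln(1/\sigma)$. If the noise-free trajectory stays clear of the circle, the capture probability is smaller than every power of $\sigma$.

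## I. Introduction

Optimal trajectories in pursuit-evasion games often touch the capture set. Maity, Von Moll, Shishika and Dorothy [1] solved one such problem, in which a Pursuer ($P$) holds a straight course and a slower Evader ($E$) maximizes its distance from $P$ at a fixed time. For some initial conditions, $E$ runs to the boundary of $P$'s sensing disk, called the *Proximity Circle*, rides along it, and leaves on a tangent. This maneuver is described in [1] as risky. In a deterministic model, however, it never fails.

This paper adds a small Brownian disturbance of size $\sigma$ and asks two questions about an optimal Evader:

1. **Risk:** How likely is capture, and where does it happen?
2. **Closest approach:** How near to the Proximity Circle does $E$ come?

We answer both as $\sigma\to0$, when the start is outside the closed no-escape zone and the ridden arc has positive length. The Evader could make its risk smaller than every power of $\sigma$ at a vanishing cost. Theorem 1 shows that it accepts a risk of order exactly $\sigma^2$ instead. In the sense of weak convergence, captures occur along the arc at the rate

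$$\frac{\sigma^2}{2}\cdot\frac{\text{Lagrange multiplier of the noise-free constraint}}{(\text{payoff lost by capture})\times(\text{largest outward speed of }E)} .$$

Theorem 2 shows that the closest approach is asymptotic to $\frac{d^*}{\mu(d^*-1)}\sigma^2\ln(1/\sigma)$, where $\mu$ is the speed ratio and $d^*$ is the noise-free final distance.

The closest earlier work is [2]–[8]. Noisy pursuit [2] and risk-constrained planning [3] have been treated numerically. Large deviation methods [4], [5] give exponential rates for exit probabilities and for their minimum over controls. Refs. [6], [7] study noisy state-constrained problems, and [7] bounds the rate at which the value converges. Their controls are unbounded, so the constraint is never violated. Ref. [8] describes a Brownian bridge conditioned to avoid a circular barrier, where failure is again excluded. To our knowledge, the sharp failure probability of a speed-limited optimal controller riding a constraint has not been determined before.

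The proof needs no expansion of the value function. It uses the fact that the gradient of the value function is a martingale, which underlies the stochastic maximum principle [9] and the adjoint method [10]. This gradient is of order $\sigma^{-2}$ at capture, and its conservation in the mean fixes how often capture occurs.

## II. Problem Formulation

As in [1], $P$ has unit speed along $\mathbf e_1=(1,0)$ and unit capture radius, and $E$ has speed $\mu\in(0,1)$. In the Pursuer-fixed frame,

$$d\mathbf x_t=(\mu\mathbf u_t-\mathbf e_1)\,dt+\sigma\,d\mathbf W_t,\qquad \mathbf x_0=(x_0,y_0),\tag{1}$$

where $\mathbf W$ is a planar Brownian motion, $\|\mathbf x_0\|>1$, and $y_0\ge0$ by symmetry. A strategy is a nonanticipating control with $\|\mathbf u_t\|\le1$. An optimal one can always be chosen with $\|\mathbf u_t\|=1$.

Let $S(\mathbf x)=\|\mathbf x\|-1$, and let $\tau$ be the first time at which $S=0$. Capture is the event $\{\tau\le T\}$. The Evader maximizes $\mathbb EJ$, where

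$$J=\Phi(\|\mathbf x_{\tau\wedge T}\|).$$

Throughout, $\Phi\in C^2[1,\infty)$ has $\Phi'>0$ and bounded $\Phi''$. The payoff of [1] is $\Phi(r)=r^2$, and a heavy capture penalty corresponds to a steep rise near $r=1$. In the proofs we normalize $\Phi(1)=0$.

The data $\mu,\mathbf x_0,T,\Phi$ are fixed, and constants $C$ do not depend on $\sigma$. We write $\varepsilon=\sigma^2/2$, $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$ and $\mathbf a\times\mathbf b=a_1b_2-a_2b_1$. A quantity is $O(\sigma^\infty)$ if it is $O(\sigma^N)$ for every $N$. The *noise is small* if all increments of $\sigma\mathbf W$ on $[0,T]$ have norm at most $\sqrt\sigma$. This fails with probability $O(\sigma^\infty)$.

By Itô's formula, with $B$ a scalar Brownian motion,

$$dS=\Big[\hat{\mathbf x}_t\cdot(\mu\mathbf u_t-\mathbf e_1)+\frac{\varepsilon}{\|\mathbf x_t\|}\Big]dt+\sigma\,dB_t.\tag{2}$$

**Lemma 1.** The value function $V(t,\mathbf x)$ is a classical solution of

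$$\mathcal LV:=V_t+\mu\|\nabla V\|-\mathbf e_1\cdot\nabla V+\varepsilon\Delta V=0\tag{3}$$

for $t<T$, $\|\mathbf x\|>1$, and there $\nabla V\in W^{2,1}_{5,\rm loc}$. Both $V$ and $\nabla V$ are continuous up to the boundary, with $V=0$ on the circle and $V=\Phi(\|\mathbf x\|)$ at $t=T$. For $\sigma\le1$,

$$\|\nabla V\|\le C\sigma^{-2}(1+\|\mathbf x\|^2).\tag{4}$$

Optimal strategies exist. A strategy is optimal if and only if $\mathbf u_t\cdot\nabla V=\|\nabla V\|$ along the trajectory, almost surely and for almost every $t<\tau\wedge T$.

*Proof:* These are standard facts; see Appendix A. ∎

In particular, the continuation of an optimal strategy after a stopping time is optimal. All estimates below are uniform over optimal strategies.

## III. The Noise-Free Trajectory and Its Multiplier

A *path* is a solution of (1) with $\sigma=0$. It is *feasible* if $S\ge0$ along it. We consider the two regimes found in [1].

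**Case (U), unconstrained.** Here $\mathbf x_0\ne T\mathbf e_1$, and the path $\mathbf x^*$ with constant unit heading along $\mathbf x_0-T\mathbf e_1$ has $S>0$ on $[0,T]$.

**Case (R), riding.** Define

$$q(\theta)=\sqrt{\mu^2-\cos^2\theta},\qquad v(\theta)=\sin\theta+q(\theta),$$

$$\theta_{\tan}=\cos^{-1}\frac1{\|\mathbf x_0\|}+\operatorname{atan2}(y_0,x_0),\qquad t_{\tan}=\frac{\sqrt{\|\mathbf x_0\|^2-1}}{v(\theta_{\tan})}.$$

Assume $\cos^{-1}\mu<\theta_{\tan}<\pi/2$. The first inequality places $\mathbf x_0$ outside the closed no-escape zone. The function

$$F(\theta)=t_{\tan}+\int_{\theta_{\tan}}^{\theta}\frac{ds}{v(s)}+\frac{q(\theta)}{v(\theta)\cos\theta}$$

increases to infinity on $[\theta_{\tan},\pi/2)$ [1, Sec. VI-D]. Assume also $T>T_c:=F(\theta_{\tan})$, and define $\theta_{\rm exit}$ by $F(\theta_{\rm exit})=T$.

Let $\theta(t)$ move from $\theta_{\tan}$ to $\theta_{\rm exit}$ according to $\dot\theta=v(\theta)$ during the interval $I=[t_{\tan},t_{\rm exit}]$, and let it be constant before and after. With $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf n^\perp=(-\sin\theta,\cos\theta)$, the trajectory of [1] and its heading are given by

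$$\dot{\mathbf x}^*=v\,\mathbf n^\perp,\qquad \mu\mathbf u^*=\cos\theta\,\mathbf n+q\,\mathbf n^\perp .$$

This trajectory is on the circle exactly during $I$, where $\mathbf x^*=\mathbf n$. It ends at $d^*\mathbf u^*(T)$, where $d^*=\mu/\cos\theta_{\rm exit}$. Its ordinate $y^*$ is strictly increasing.

The largest outward speed available to $E$ at the angle $\theta(t)$ is

$$c(t)=\mu-\cos\theta(t)>0 .$$

Write $q_e,v_e$ for the values of $q,v$ at $\theta_{\rm exit}$. Define the adjoint vector and the constraint multiplier by

$$\mathbf p(t)=\Phi'(d^*)\frac{q_ev_e}{qv}\,\mathbf u^*,\qquad k(t)=\Phi'(d^*)\,\mu q_ev_e\,\frac{v}{q^3}\,\mathbf 1_I(t).\tag{5}$$

Using $v'=v\cos\theta/q$ and $(\cos\theta/q)'=-\mu^2\sin\theta/q^3$, we obtain

$$\dot{\mathbf p}=-k\,\mathbf x^*,\qquad \mathbf p(T)=\Phi'(d^*)\,\mathbf x^*(T)/d^*.\tag{6}$$

In either case, the *nominal paths* are $\mathbf x^*$ and, when $y_0=0$, its mirror image in the $x$-axis. Let $J^*=\Phi(\|\mathbf x^*(T)\|)>0$.

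**Lemma 2.** In cases (U) and (R), the optimal feasible paths from $\mathbf x_0$ are exactly the nominal paths.

*Proof:* See Appendix B. ∎

## IV. Localization of the Noisy Trajectory

Since the probability we seek is of order $\sigma^2$, departures from the nominal paths must be shown to be much rarer than that. This section covers both cases.

Let the *tube* $\mathcal T(\varrho)$ consist of the $(t,\mathbf x)$ with $\|\mathbf x\|\ge1$ and $\mathbf x$ within distance $\varrho$ of a nominal path at time $t$. Let $U(t,\mathbf x)$ be the best payoff of a feasible path from $(t,\mathbf x)$, or $0$ if there is none.

**Lemma 3.** There are $\varrho_0>0$ and $\beta\in(0,1]$ such that, for small $\sigma$:

1. $U$ is Lipschitz on $\mathcal T(\varrho_0)$.
2. Every strategy started at $(t,\mathbf x)\in\mathcal T(\varrho_0)$ satisfies $\mathbb E(J-U(t,\mathbf x))^+\le C\sqrt\sigma$.
3. On $\mathcal T(\varrho_0)$, we have $V\ge U-C\sqrt\sigma-Ce^{-2\beta S/\sigma^2}$.

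*Proof:* See Appendix C. ∎

We say that states $(t_\sigma,\mathbf x_\sigma)$ *approach $t_0$* if they converge to $(t_0,\mathbf x^*(t_0))$ along a sequence $\sigma\to0$. A limit that holds for all such sequences also holds, to any given tolerance and for small $\sigma$, in a sufficiently small neighborhood. Otherwise a diagonal sequence would violate it. We use this fact repeatedly.

Let $\pi_\sigma$ be the survival probability of an optimal strategy started at such states. Since $J=0$ on capture, Lemma 3(2) gives $V\le\pi_\sigma U+C\sqrt\sigma$. Hence, by Lemma 3(3),

$$\pi_\sigma\to1\quad\text{whenever}\quad S(\mathbf x_\sigma)/\sigma^2\to\infty.\tag{7}$$

**Lemma 4.** Let the initial states approach $t_0\in[0,T)$, and fix $\varrho>0$. Under an optimal strategy, $E$ leaves $\mathcal T(\varrho)$ before $\tau\wedge T$ with probability $O(\sigma^\infty)$.

*Proof:* Assume $\varrho\le\varrho_0$, and put $\delta=\sigma^2\ln(1/\sigma)/9$. Divide time into steps of length $\delta$. In each step, independently, $\sigma B$ gains at least $4\delta$ with probability

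$$\mathbb P\Big(\mathcal N(0,1)\ge\tfrac43\sqrt{\ln(1/\sigma)}\Big)\ge\sigma$$

for small $\sigma$. Let $G$ be the event that the noise is small and every time interval of length $\sqrt\sigma$ contains such a step. Then $\mathbb P(G^c)=O(\sigma^\infty)$. The drift in (2) is at least $-3$. So on $G$, every interval of length $\sqrt\sigma$ before $\tau\wedge T$ contains a time with $S\ge\delta$. Call the times with $S\ge\delta$ *safe*.

Let $\rho$ be the first time at which the distance from the nominal paths is $\varrho$. There is $\eta>0$ such that, for small $\sigma$,

$$U(\rho,\mathbf x_\rho)\le J^*-\eta\quad\text{on }G\cap\{\rho\le\tau\wedge T\}.\tag{8}$$

If not, continue the offending trajectories from time $\rho$ by optimal feasible paths. A subsequence converges to a feasible path from $\mathbf x^*(t_0)$ that has payoff at least $J^*$ and is not nominal. This contradicts Lemma 2.

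Fix an integer $m$, and let $\lambda=\eta/(2m+2)$. Consider only times up to $\rho\wedge\tau\wedge T$. Let $s_0$ be the first safe time. Given $s_j$, put $U_j=U(s_j,\mathbf x_{s_j})$, and let $s_{j+1}$ be the next safe time with $U\le U_j-\lambda$.

On $G$, Lemma 3(1) shows that $U$ changes by $O(\sqrt\sigma)$ across each gap between safe times. Thus $U_0\ge J^*-\lambda$ and $U_{j+1}\ge U_j-2\lambda$ for small $\sigma$. By (8), all of $s_0,\dots,s_m$ exist on $G\cap\{\rho\le\tau\wedge T\}$.

Now condition on the history at $s_j$. Since $s_j$ is safe, Lemma 3(3) gives $\mathbb EJ\ge U_j-C\sigma^{2\beta/9}$. Together with Lemma 3(2), this yields

$$\mathbb E(U_j-J)^+\le C\sigma^{2\beta/9}.$$

If $s_{j+1}$ exists, Lemma 3(2) shows that the conditional mean of $J$ at that time is at most $U_j-\lambda/2$. Hence $s_{j+1}$ exists with conditional probability at most $2C\sigma^{2\beta/9}/\lambda$. It follows that $s_m$ exists with probability $O(\sigma^{2\beta m/9})$, and $m$ is arbitrary. ∎

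## V. The Probability of Capture

The lemmas in this section and the next concern case (R). We first compute $\nabla V$ at a capture point. We then compute the total contribution that captures must make to the mean of $\nabla V$.

### A. The Gradient on the Proximity Circle

Since $V\ge0$ and $V=0$ on the circle, we have $\nabla V=\|\nabla V\|\,\mathbf x$ there.

**Lemma 5.** If $(t_\sigma,\mathbf x_\sigma)$ approach $t_0\in I$ and $\|\mathbf x_\sigma\|=1$, then $\varepsilon\|\nabla V(t_\sigma,\mathbf x_\sigma)\|\to J^*c(t_0)$.

*Proof:* Write $c_0=c(t_0)$ and $\kappa=\mu-\hat{\mathbf x}\cdot\mathbf e_1+\varepsilon/\|\mathbf x\|$. For increasing $f$,

$$\mathcal Lf(S)=\kappa f'(S)+\varepsilon f''(S).$$

Fix $0<\eta<\min(c_0,J^*,1)/3$, and let $Q=(t-t_\sigma)^2+\|\hat{\mathbf x}-\mathbf x_\sigma\|^2$. Choose $r>0$ so that, for small $\sigma$, the box $\{Q\le r^2,\ 0\le S\le r\}$ lies in $\mathcal T(\varrho_0)\cap\{0<t<T\}$ and satisfies

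$$|\kappa-c_0|\le\eta,\qquad |U-J^*|\le\eta,\qquad V\le J^*+2\eta .$$

Put $\tilde Q=(J^*+1)Q/r^2$. Adding $\pm\tilde Q$ to a function changes its image under $\mathcal L$ by at most a constant $M$ independent of $\sigma$.

For the upper bound, take

$$w^+=(J^*+3\eta)\big(1-e^{-(c_0+2\eta)S/\varepsilon}\big)+\tilde Q$$

on $\{Q\le r^2,\ 0\le S\le N\varepsilon\}$. Fix $N$ so large that $w^+\ge J^*+2\eta$ at $S=N\varepsilon$. Then $w^+\ge V$ on the whole boundary of this set. Inside it, for small $\sigma$,

$$\mathcal Lw^+\le M-J^*c_0\eta\,e^{-(c_0+2\eta)N}/\varepsilon<0.$$

For the lower bound, let $M'=2M/c_0$ and $h=\min(r,\eta/M')$. Take

$$w^-=(J^*-3\eta)\big(1-e^{-(c_0-2\eta)S/\varepsilon}\big)+M'S-\tilde Q$$

on $\{Q\le r^2,\ 0\le S\le h\}$. Here $\mathcal Lw^-\ge M'(c_0-\eta)-M>0$. Where $S=0$ or $Q=r^2$, we have $w^-\le0\le V$. Where $S=h$, Lemma 3(3) gives $w^-\le J^*-2\eta\le V$ for small $\sigma$.

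The maximum principle gives $w^-\le V\le w^+$ on the respective sets. All three functions vanish at $(t_\sigma,\mathbf x_\sigma)$, so comparing normal derivatives there gives

$$(J^*-3\eta)(c_0-2\eta)\le\varepsilon\|\nabla V\|\le(J^*+3\eta)(c_0+2\eta).$$

Let $\eta\to0$. ∎

### B. The Gradient along the Trajectory

Let $\mathbf Y_t=\nabla V(t,\mathbf x_t)$ and $\mathbf Z_t=\mathbf x_t-\mathbf x^*(t)$, both stopped at $\tau\wedge T$.

**Lemma 6.** Under an optimal strategy started at time $t'$, the processes

$$\mathbf Y_t\qquad\text{and}\qquad \mathbf Z_t\times\mathbf Y_t+\mu\int_{t'}^{t\wedge\tau}\mathbf u^*(s)\times\mathbf Y_s\,ds$$

are martingales on $[t',T]$.

*Proof:* Differentiating (3) shows that $w=\partial_iV$ satisfies

$$w_t+\mu\,\partial_i\|\nabla V\|-\mathbf e_1\cdot\nabla w+\varepsilon\Delta w=0$$

almost everywhere. Where $\nabla V\ne0$, optimality gives $\partial_i\|\nabla V\|=\mathbf u_t\cdot\nabla w$. On $\{\nabla V=0\}$, both $\partial_i\|\nabla V\|$ and $\nabla w$ vanish almost everywhere. By Girsanov's theorem, the trajectory spends no time in null sets. Itô's formula for Sobolev functions [11, Sec. 2.10] therefore shows that $\mathbf Y$ is a local martingale, with $d\mathbf Y=\sigma D^2V\,d\mathbf W$.

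The drift of $\mathbf Z\times\mathbf Y$ is

$$\mu(\mathbf u-\mathbf u^*)\times\mathbf Y+\sigma^2(V_{yx}-V_{xy})=-\mu\,\mathbf u^*\times\mathbf Y,$$

since $\mathbf u\times\mathbf Y=0$. By (4), both local martingales have integrable suprema. ∎

Define a measure on $[0,T]$ by $\nu_\sigma(A)=\mathbb E\big[\|\mathbf Y_\tau\|;\ \tau\in A\big]$.

**Lemma 7.** Let the initial states $(t_\sigma,\mathbf x_\sigma)$, with $\|\mathbf x_\sigma\|>1$, approach $t_0$.

1. If $0<t_0<t_{\tan}$, then $\nu_\sigma\to k(t)\,dt$ weakly.
2. If $t_0\in I$, then the distance from $\nabla V(t_\sigma,\mathbf x_\sigma)$ to the ray $\{\pi_\sigma\mathbf p(t_0)+a\,\mathbf x^*(t_0):a\ge0\}$ is $o(1+\|\nabla V(t_\sigma,\mathbf x_\sigma)\|)$.

*Proof:* Put $m_\sigma=1+\nu_\sigma([0,T])$. The final value $\mathbf Y_T$ equals $\|\mathbf Y_\tau\|\mathbf x_\tau$ on capture, and $\Phi'(\|\mathbf x_T\|)\hat{\mathbf x}_T$ otherwise. Thus

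$$\mathbb E\|\mathbf Y_t\|\le\mathbb E\|\mathbf Y_T\|\le Cm_\sigma.$$

Since $y^*>0$ on $[t_0,T]$, a thin tube around $\mathbf x^*$ is separated from its mirror image. For every small $\varrho$, Lemma 4 and (4) therefore give

$$\mathbb E\big[\|\mathbf Z_t\|\|\mathbf Y_t\|\big]\le C\varrho\,m_\sigma+O(\sigma^\infty).$$

So this expectation is $o(m_\sigma)$, uniformly in $t$.

Let $\mathbf p_\sigma(t)=\mathbb E[\mathbf Y_t;\ \tau>t]$. The two martingales of Lemma 6 give, uniformly for $t\in[t_\sigma,T]$,

$$\mathbf p_\sigma(t)=\pi_\sigma\mathbf p(T)+\int_{(t,T]}\mathbf x^*d\nu_\sigma+o(m_\sigma),\tag{9}$$

$$\int_t^T\mathbf u^*\times\mathbf p_\sigma\,ds=o(m_\sigma).\tag{10}$$

Every subsequence has a further subsequence along which $1/m_\sigma\to\alpha$, $\pi_\sigma\to\pi_0$, and $\nu_\sigma/m_\sigma\to\nu$ weakly. Then

$$\alpha+\nu([0,T])=1.\tag{11}$$

By Lemma 4 and (4), $\nu$ is supported in $I\cap[t_0,T]$. Set

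$$\mathbf P(t)=\alpha\pi_0\mathbf p(T)+\int_{(t,T]}\mathbf x^*d\nu .$$

Equations (9) and (10) give $\mathbf u^*\times\mathbf P=0$ almost everywhere on $(t_0,T)$, and hence everywhere there by right-continuity. Differentiating this identity as a measure gives

$$(\mathbf x^*\times\mathbf u^*)\,d\nu=(\mathbf P\times\dot{\mathbf u}^*)\,dt .$$

On $I$ we have $\mathbf x^*\times\mathbf u^*=q/\mu>0$, and off $I$ both $\nu$ and $\dot{\mathbf u}^*$ vanish. Thus $\nu$ has a density on $(t_0,T)$, and $\mathbf P$ solves the linear equation

$$\dot{\mathbf P}=-\frac\mu q\,(\mathbf P\times\dot{\mathbf u}^*)\,\mathbf x^*.$$

By (5), (6) and the same differentiation, $\mathbf p$ solves this equation too. Comparing terminal values gives $\mathbf P=\alpha\pi_0\mathbf p$. Consequently, for some $a\ge0$,

$$\nu=\alpha\pi_0\,k\,\mathbf 1_{\{t>t_0\}}\,dt+a\,\delta_{t_0}.$$

If $t_0<t_{\tan}$, then $a=0$ because $t_0\notin I$. Also $\pi_0=1$ by (7), and $\alpha>0$ by (11). This proves part 1.

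If $t_0\in I$, then (9) at $t=t_\sigma$ gives

$$\nabla V(t_\sigma,\mathbf x_\sigma)/m_\sigma\to\alpha\pi_0\mathbf p(t_0)+a\,\mathbf x^*(t_0).$$

The distance to the ray is therefore $o(m_\sigma)$. By (11), either $\alpha>0$, or $\alpha=0$ and $a=1$. In both cases $m_\sigma=O(1+\|\nabla V(t_\sigma,\mathbf x_\sigma)\|)$. This proves part 2. ∎

### C. The Risk of the Full Maneuver

**Theorem 1.** Let $E$ use any optimal strategy from $\mathbf x_0$, and let $\sigma\to0$. In case (U), the capture probability is $O(\sigma^\infty)$. In case (R), it is $(K+o(1))\sigma^2$, where

$$K=\frac{\Phi'(d^*)}{\Phi(d^*)-\Phi(1)}\cdot\frac{\mu q_ev_e}{2}\int_{\theta_{\tan}}^{\theta_{\rm exit}}\frac{d\theta}{(\mu-\cos\theta)(\mu^2-\cos^2\theta)^{3/2}} .\tag{12}$$

Moreover, in case (R) and conditionally on capture, the angle between $\mathbf x_\tau$ and $\mathbf e_1$ converges in law. The limit is supported on $[\theta_{\tan},\theta_{\rm exit}]$ and has density proportional to the integrand in (12).

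*Proof:* In case (U), a thin tube misses the circle, so Lemma 4 applies.

In case (R), first start from states approaching $t_0=t_{\tan}/2$. By Lemma 5, the ratio $\varepsilon\|\mathbf Y_\tau\|/(J^*c(\tau))$ is arbitrarily close to $1$ for captures in a sufficiently thin tube, once $\sigma$ is small. All other captures contribute $O(\sigma^\infty)$, both to the probability and to $\nu_\sigma$. For continuous $f\ge0$, Lemma 7(1) therefore gives

$$\frac1\varepsilon\,\mathbb E[f(\tau);\ \tau\le T]\longrightarrow\int_I\frac{f(t)\,k(t)}{J^*c(t)}\,dt.\tag{13}$$

The same holds for the mirror-image starting states.

Now start from $(0,\mathbf x_0)$. For any $\varrho>0$, except with probability $O(\sigma^\infty)$, the Evader reaches time $t_0$ uncaptured and within $\varrho$ of a nominal path. Conditioning at that time shows that (13) holds from $\mathbf x_0$ as well.

Taking $f=1$ and substituting (5) and $dt=d\theta/v$ gives (12). In a thin tube the capture angle is close to $\theta(\tau)$, so (13) also gives its limiting law. ∎

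**Remark 1.** The payoff enters (12) only through its first factor, which is the *boldness* index of Aumann and Kurz [12]. If the loss from capture is doubled while $\Phi'(d^*)$ is kept fixed, the leading-order risk is halved.

**Remark 2.** The risk of order $\sigma^2$ is chosen by the Evader. The open-loop strategy in Appendix C, started at $\mathbf x_0$, has risk $O(\sigma^\infty)$ and is within $O(\sqrt\sigma)$ of optimal.

## VI. The Closest Approach

We next locate the layer outside which $\nabla V$ agrees with the noise-free adjoint. Write $L_\sigma=\sigma^2\ln(1/\sigma)$.

**Lemma 8.** Let $(t_\sigma,\mathbf x_\sigma)$ approach $t_0\in(t_{\tan},t_{\rm exit})$. If $S(\mathbf x_\sigma)\ge\ell L_\sigma$ for some fixed $\ell>1/c(t_0)$, then $\nabla V(t_\sigma,\mathbf x_\sigma)\to\mathbf p(t_0)$.

*Proof:* Write $\mathbf n_0=\mathbf x^*(t_0)$, $\mathbf p_0=\mathbf p(t_0)$, and $w=\mathbf n_0\cdot(\nabla V-\mathbf p_0)$. The function

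$$D(A)=\mu\,\frac{\mathbf n_0\cdot(\mathbf p_0+A\mathbf n_0)}{\|\mathbf p_0+A\mathbf n_0\|}-\cos\theta(t_0)$$

increases strictly from $D(0)=0$ to $D(\infty)=c(t_0)$.

Fix $A>0$ and $0<D<D(A)$. Along all states approaching $t_0$, Lemma 7(2) gives

$$|\mathbf n_0\times\nabla V|\le|\mathbf n_0\times\mathbf p_0|+o(1+\|\nabla V\|).$$

Hence $(t_0,\mathbf n_0)$ has a bounded neighborhood $\mathcal O$ in which, for small $\sigma$, the optimal drift in (2) is at least $D$ wherever $w>A$.

Let $0\le h<S(\mathbf x_\sigma)$. Run an optimal strategy from $(t_\sigma,\mathbf x_\sigma)$ until $w\le A$, or $S=h$, or the state leaves $\mathcal O$. The second alternative has probability at most $e^{-2D(S(\mathbf x_\sigma)-h)/\sigma^2}$.

The third has probability $O(\sigma^\infty)$. Indeed, a trajectory in a thin tube needs at least a fixed time $s>0$ to leave $\mathcal O$, and we may take $t_0+s<t_{\rm exit}$. With small noise, a drift of at least $D$ for that long gives $S\ge Ds/2$. This is impossible in a sufficiently thin tube, so Lemma 4 applies.

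Since $w$ is a martingale along the trajectory, (4) now gives

$$w(t_\sigma,\mathbf x_\sigma)\le A+e^{-2D(S(\mathbf x_\sigma)-h)/\sigma^2}\sup_{\mathcal O\cap\{S=h\}}\max(w,0)+o(1).\tag{14}$$

We apply (14) twice. Fix $\ell'\in(1/c(t_0),\ell)$. First take $h=0$, and take $A=A_1$ so large that we may choose $D>1/\ell'$. For any approaching states with $S\ge\ell'L_\sigma$, the middle term is $O(\sigma^{2D\ell'-2})=o(1)$. Therefore $w\le A_1+1$ on $\{S\ge\ell'L_\sigma\}$ in a fixed neighborhood, for small $\sigma$.

Next take $h=\ell'L_\sigma$ and an arbitrarily small $A$, with $\mathcal O$ inside that neighborhood. For the states in the lemma, the middle term is $O(\sigma^{2D(\ell-\ell')})$. Hence $\limsup w(t_\sigma,\mathbf x_\sigma)\le0$. Since $\pi_\sigma\to1$ by (7), Lemma 7(2) forces $\nabla V\to\mathbf p_0$. ∎

**Theorem 2.** In case (R), let $E$ use any optimal strategy from $\mathbf x_0$. For every fixed $t\in(t_{\tan},T]$,

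$$\frac{\min_{s\le t\wedge\tau}S(\mathbf x_s)}{\sigma^2\ln(1/\sigma)}\longrightarrow\frac1{\mu-\cos\theta(t)}$$

in probability as $\sigma\to0$. For $t=T$, the limit equals $d^*/(\mu(d^*-1))$.

*Proof:* For $\ell>0$, let $\rho$ be the first time with $S\le\ell L_\sigma$.

Suppose $\ell<1/c(t)$, and choose $c'\in(c(t),1/\ell)$. In a thin tube, near the circle and up to time $t+\sigma$, the drift in (2) is at most $c'$. The process

$$\ell L_\sigma+c's+\sigma(B_{\rho+s}-B_\rho),\qquad s\ge0,$$

hits zero with probability $\sigma^{2c'\ell}$. Given that it does, its mean hitting time is $\ell L_\sigma/c'=o(\sigma)$. So it hits zero by time $\sigma$ with probability at least $\frac12\sigma^{2c'\ell}$.

If the trajectory stays in a thin tube and the noise is small, then $\rho\le t$ implies $\rho+\sigma<T$, and $E$ remains near the circle during $[\rho,\rho+\sigma]$. Comparison with the process above gives

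$$\mathbb P(\tau\le T)\ge\tfrac12\sigma^{2c'\ell}\,\mathbb P(\rho\le t)-O(\sigma^\infty).$$

Since $2c'\ell<2$, Theorem 1 implies $\mathbb P(\rho\le t)\to0$.

Suppose instead $\ell>1/c(t)$. Choose $t_{\tan}<t_1<t_2<\min(t,t_{\rm exit})$ with $\ell>1/c(t_1)$. By reflection, we may assume that $E$ is in the upper half-plane at time $t_1$. Lemma 6 gives

$$\mathbb E[\mathbf Y_{\rho\wedge t_2}-\mathbf Y_{t_1};\ \rho>t_1]=0.$$

Lemmas 4 and 8, together with (4), allow us to replace $\mathbf Y$ by $\mathbf p$ with an error $o(1)$. Taking second components,

$$\mathbb E[p_2(\rho\wedge t_2)-p_2(t_1);\ \rho>t_1]\to0.$$

By (6), $p_2$ is strictly decreasing on $I$. Hence $\mathbb P(\rho\ge t_2)\to0$, and so $\mathbb P(\rho\le t)\to1$.

The value of the limit at $t=T$ follows from $\cos\theta_{\rm exit}=\mu/d^*$. ∎

**Remark 3.** The integrand in (12) decreases with $\theta$, so the limiting capture density is largest where $E$ joins the circle. By Theorem 2, the closest approach occurs asymptotically where $E$ leaves it. The Evader can afford to come nearer there because its outward speed is larger.

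For the example $\mu=0.6$, $\mathbf x_0=(2,0.3)$, $T=2.6$ of [1], we have $\theta_{\tan}\approx1.202$, $\theta_{\rm exit}\approx1.292$ and $d^*\approx2.18$. With $\Phi(r)=r^2$, the leading-order risk is about $0.69\,\sigma^2$, and the leading-order closest approach is about $3.08\,\sigma^2\ln(1/\sigma)$.

## VII. Conclusion

We quantified the risk of riding the Proximity Circle under small noise. In the riding regime, an optimal Evader is captured with probability asymptotic to $K\sigma^2$, and captures are distributed according to the noise-free constraint multiplier divided by the available outward speed. The closest approach has order $\sigma^2\ln(1/\sigma)$, with a constant that does not depend on $\Phi$.

The grazing case $T=T_c$ and starts on the boundary of the no-escape zone are not covered. The constant in (12) tends to $0$ as $T\downarrow T_c$, and its integral diverges as $\theta_{\tan}\downarrow\cos^{-1}\mu$. This suggests that the risk has a different order in each of these cases.

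## References

[1] D. Maity, A. Von Moll, D. Shishika, and M. Dorothy, "Optimal evasion from a sensing-limited pursuer," arXiv:2401.12848, 2024.

[2] M. Pachter and Y. Yavin, "A stochastic homicidal chauffeur pursuit-evasion differential game," *J. Optim. Theory Appl.*, vol. 34, 1981.

[3] M. Ono, M. Pavone, Y. Kuwata, and J. Balaram, "Chance-constrained dynamic programming with application to risk-aware robotic space exploration," *Autonomous Robots*, vol. 39, 2015.

[4] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, 1978.

[5] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM J. Control Optim.*, vol. 27, 1989.

[6] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, vol. 283, 1989.

[7] Y. Han and S. N. T. Tu, "Remarks on the vanishing viscosity process of state-constraint Hamilton–Jacobi equations," arXiv:2107.09860.

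[8] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, vol. 33, 2005.

[9] J.-M. Bismut, "An introductory approach to duality in optimal stochastic control," *SIAM Review*, vol. 20, 1978.

[10] L. C. Evans, "Adjoint and compensated compactness methods for Hamilton–Jacobi PDE," *Arch. Ration. Mech. Anal.*, vol. 197, 2010.

[11] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.

[12] R. J. Aumann and M. Kurz, "Power and taxes," *Econometrica*, vol. 45, 1977.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[14] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, 1986.

## Appendix

### A. Proof of Lemma 1

We use the following linear theory [13, Ch. IV, §§9–10]. On a smooth bounded cylinder, the heat equation with bounded drift, source in $L^5$, and $C^2$ initial and Dirichlet data that agree at the corner has a unique solution in $W^{2,1}_5$. Its norm on a subcylinder, which may touch the boundary, is bounded in terms of the data and the supremum of the solution on a slightly larger one. In two space dimensions, functions in $W^{2,1}_5$ have Hölder continuous spatial gradients.

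The nonlinearity in (3) is Lipschitz in $\nabla V$. A contraction argument on short time intervals therefore solves (3) on the annulus $1<\|\mathbf x\|<R$, with terminal and boundary data $\Phi(\|\mathbf x\|)$. Comparison with $0$ and $Ce^{C(T-t)}(1+\|\mathbf x\|^2)$ bounds these solutions uniformly in $R$ and $\sigma\le1$. Viewing $\mu\|\nabla V\|$ as a bounded drift term, the local estimates let us pass to the limit $R\to\infty$.

Interior Schauder estimates make the limit classical. The first-order terms in (3) are then locally Lipschitz in $\mathbf x$, so difference quotients give $\nabla V\in W^{2,1}_{5,\rm loc}$. Rescaling both $t$ and $\mathbf x$ by $\varepsilon$ produces an equation with unit diffusion, bounded drift and bounded boundary curvature. The local estimate for that equation gives (4).

For any strategy started at $(t,\mathbf x)$, Itô's formula gives

$$V(t,\mathbf x)-\mathbb EJ=\mu\,\mathbb E\int_t^{\tau\wedge T}\big(\|\nabla V\|-\mathbf u_s\cdot\nabla V\big)\,ds\ge0 .$$

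Equality holds for the feedback $\nabla V/\|\nabla V\|$, taken to be $\mathbf e_1$ where $\nabla V=0$. This feedback is realized by Girsanov's theorem. Thus $V$ is the value function, and the optimality criterion follows. ∎

### B. Proof of Lemma 2

In case (U), every path satisfies $\|\mathbf x(T)\|\le\|\mathbf x_0-T\mathbf e_1\|+\mu T$, with equality only for $\mathbf x^*$.

In case (R), we use the classical Riccati completion of squares. Optimal paths do not depend on $\Phi$, so take $\Phi(r)=r^2-1$. Put $g=\|\mathbf p\|$ and $R=p_2/y^*$ on $(0,T]$. From (6) and $\dot y^*=\mu p_2/g$,

$$\dot R=-k-\mu R^2/g,\qquad R(T)=2 .$$

For a feasible path $\mathbf x$ with control $\mathbf u$, let $\mathbf z=\mathbf x-\mathbf x^*$ and $\Psi=\mathbf p\cdot\mathbf z+\frac12R\|\mathbf z\|^2$. Then $\Psi(T)=\|\mathbf x(T)\|^2-(d^*)^2$. Also $\Psi(0^+)=0$, since $\mathbf z=O(t)$ and $R=O(1/t)$. Using $\mathbf u^*\cdot(\mathbf u-\mathbf u^*)\le-\frac12\|\mathbf u-\mathbf u^*\|^2$, we find

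$$\dot\Psi\le-\frac k2\big(\|\mathbf x\|^2-1\big)-\frac{\mu g}2\Big\|\mathbf u-\mathbf u^*-\frac Rg\mathbf z\Big\|^2\le0 .$$

Thus $\mathbf x^*$ is optimal.

Equality forces $\|\mathbf x\|=1$ on $I$ and $\dot{\mathbf z}=(\dot y^*/y^*)\mathbf z$. So $\mathbf z=y^*\mathbf a$ for a constant vector $\mathbf a$. If $y_0>0$, then $\mathbf z(0)=0$ gives $\mathbf a=0$. If $y_0=0$, the condition on $I$ reads

$$2a_1\cos\theta+(2a_2+\|\mathbf a\|^2)\sin\theta=0$$

on an interval of angles. Hence $\mathbf a=(0,0)$ or $(0,-2)$, which give the two nominal paths. ∎

### C. Proof of Lemma 3

We use the inward-pointing construction of Soner [14], with the heading $\cos^{-1}\mu$ from [1]. This heading gives the relative velocity $\mathbf b=(\mu^2-1,\mu\sqrt{1-\mu^2})$, and on the ridden arc

$$\mathbf b\cdot\mathbf n=\sqrt{1-\mu^2}\,\sin(\theta-\cos^{-1}\mu)>0.$$

Choose $\eta_1>0$ and $\beta\in(0,1]$ so that $\mathbf b\cdot\hat{\mathbf x}\ge\beta$ whenever $\mathbf x$ is within $2\eta_1$ of the curve $\mathbf x^*$ and $S(\mathbf x)\le2\eta_1$. In case (U), choose $\eta_1$ so that no such point exists. The mirror path is handled by reflection. Extend $\Phi$ by zero to $[0,1]$.

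*Copying a path.* Let $h$ be small. Let $\boldsymbol\gamma$ be a path from $(t,\mathbf x)$ that stays within $\eta_1$ of $\mathbf x^*$ and has $S\ge-h$. Let $(t',\mathbf x')$ satisfy $S(\mathbf x')\ge0$ and $|t-t'|+\|\mathbf x-\mathbf x'\|\le h$. From $(t',\mathbf x')$, move with velocity $\mathbf b$ for time $4h/\beta$, and then replay the control of $\boldsymbol\gamma$ from its beginning. Stop at time $T$.

After time $s$ on the first leg, $S\ge S(\mathbf x')+\beta s$ if $S(\mathbf x')\le2\eta_1$, and $S\ge\eta_1$ otherwise. The second leg is a piece of $\boldsymbol\gamma$ translated by $\mathbf x'-\mathbf x+(4h/\beta)\mathbf b$. It has $S\ge-h-h+4h=2h$ where $S(\boldsymbol\gamma)\le\eta_1$, and $S\ge\eta_1-Ch\ge2h$ elsewhere. So the copy is feasible, and it ends within $Ch$ of $\boldsymbol\gamma(T)$.

*Choice of the tube.* By compactness and Lemma 2, there is $\eta_2\in(0,J^*)$ with the following property. Every path that starts in $\mathcal T(\eta_2)$, has $S\ge-\eta_2$, and has payoff at least $J^*-\eta_2$ stays within $\eta_1$ of a nominal path. Copying a nominal path shows that $U\ge J^*-C\varrho$ on $\mathcal T(\varrho)$ for small $\varrho$. Choose $\varrho_0\le\eta_2$ so that $U\ge J^*-\eta_2$ on $\mathcal T(\varrho_0)$.

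*Part 1.* An optimal feasible path from any point of $\mathcal T(\varrho_0)$ can be copied from any nearby point. This gives the Lipschitz bound for nearby pairs. Since $U$ is bounded on the tube, the bound extends to all pairs.

*Part 2.* Take $h=\sqrt\sigma$, and suppose that the noise is small and $E$ survives. Subtracting the noise from the trajectory leaves a path $\boldsymbol\gamma$ with $S\ge-h$ and $J\le\Phi(\|\boldsymbol\gamma(T)\|)+Ch$. Either the payoff of $\boldsymbol\gamma$ is at most $U(t,\mathbf x)$, or it exceeds $J^*-\eta_2$ and $\boldsymbol\gamma$ can be copied from $(t,\mathbf x)$. In both cases $J\le U(t,\mathbf x)+Ch$. On capture, $J=0$. The remaining event has probability $O(\sigma^\infty)$, and $J$ has a bounded second moment.

*Part 3.* Copy an optimal feasible path from its own starting point with $h=\sqrt\sigma$, and use the resulting control in open loop. When the noise is small, capture on the second leg is impossible. Capture on the first leg requires

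$$S(\mathbf x)+\beta s+\sigma\,\hat{\mathbf x}\cdot(\mathbf W_{t+s}-\mathbf W_t)\le0$$

for some $s\ge0$, which has probability $e^{-2\beta S(\mathbf x)/\sigma^2}$. If the noise is small and $E$ survives, then $J\ge U(t,\mathbf x)-Ch$. ∎
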